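# From Inhibitory Rules to Decision Rules: Short Approximate Lists and Long Exact Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision rule names the decision for an object, whereas an inhibitory rule excludes one decision. With $k$ decisions, the direct way to turn inhibitory rules of length $w$ into decision rules is to join $k-1$ of them. We study whether this factor of order $k$ is necessary.

The answer depends on whether errors are allowed. Suppose that a system of inhibitory rules leaves at most one decision for every tuple of attribute values, and that the attributes are independent. We prove that the system agrees, with probability $1-\varepsilon$, with an ordered list of decision rules of length $O(w^2 4^w\ln^3(k/\varepsilon))$. The bound does not depend on the number of attributes or on the number of their values. It extends to systems that leave a bounded number of decisions. It also extends to dependent attributes, at a cost linear in their total correlation, and a cost of this order is unavoidable.

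For exact rules, the factor of order $k$ is necessary already for $w=2$. We construct tables with $n$ many-valued attributes and $n+1$ decisions, containing all tuples of values, in which inhibitory rules of length two determine the decision and every true decision rule has length $n$.

**Keywords:** Inhibitory Rules · Decision Lists · Length · Product Distributions · Local Lemma.

## 1 Introduction

Rules are a convenient form of knowledge because each of them can be read and checked separately. This advantage disappears when the rules are long. When two kinds of rules are compared, it is therefore natural to ask whether knowledge written in short rules of one kind can be written in short rules of the other.

An inhibitory rule has "$\neq$ decision" as its conclusion. Skowron and Suraj [19] observed that such rules can carry information that ordinary rules miss, and Moshkov, Skowron and Suraj [15] showed that they describe any information system completely. Classifiers built from them compared favorably with classifiers built from decision rules in experiments [5]. Dynamic programming methods for their optimization are collected in [3].

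Recently, Ostonov, Zielosko, Jabłoński, Magiera and Moshkov [16] studied *full* systems, which exclude every wrong decision for every row of a table. They gave a polynomial-time algorithm that approximates the minimum depth (maximum rule length) of such a system. Their motivation is that inhibitory rules can represent data better than decision rules and can yield better classifiers. We ask how large this advantage is in terms of length.

A full system of depth $w$ with $k$ decisions gives decision rules of length at most $(k-1)w$, so the question is interesting when $k$ is large. We consider mainly *exhaustive* tables, in which every tuple of values is a row, and systems that leave few decisions for every tuple. Several of the tables used in [16], including balance-scale, cars and nursery, are exhaustive.

The closest earlier results come from complexity theory and combinatorics. For two decisions, short rules on an exhaustive table give a shallow decision tree (see [22]). Approximate versions for independent attributes are due to Kahn, Saks and Smyth [11] and Smyth [20]. Their bounds are polynomial in the inverse error, so using them for all pairs of decisions would again cost a power of $k$.

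Without an assumption on the distribution, short lists of rules are not enough. This phenomenon underlies the separations of Fortnow and Yamakami [8] and of Korten and Pitassi [12]. Filmus and Minzer [7] approximate Boolean functions of total influence $K$ on the biased cube by lists of rules of length $2^{O(K/\varepsilon)}$. In our setting the total influence can be of order $w\log k$, and a bound of that form is no better than the direct one. Finally, a theorem of Alon, Bohman, Holzman and Kleitman [1] concerns exact rules for $w=1$. It implies that if all true decision rules of such an exhaustive table use all $n$ attributes, then $k\ge 2^n$.

The paper has six sections. Section 2 gives the definitions. The main one is the *ambiguity* of a system, the largest number of decisions that it leaves for a tuple.

Section 3 presents an algorithm that excludes one of several decisions when they are never all left together. For independent attributes and fixed $w$, it reads a number of attributes that is only logarithmic in the inverse error. Its analysis combines the Lovász local lemma with an adaptive inequality of Janson type.

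In Sect. 4, we use this algorithm to replace a system of depth $w$ and ambiguity $\ell$ by a decision list with error $\varepsilon$. If the attributes have total correlation $\tau$, the rules of the list have length
$$O\bigl(w^2 4^w \ell^4\ln^2(k/\varepsilon)\,(\ell\ln(k/\varepsilon)+\tau/\varepsilon)\bigr).$$
We also prove lower bounds of order $w\log k$, of order $\ell$, and of order $\tau$.

Section 5 treats exact rules. It shows that the bound $k\ge 2^n$ for $w=1$ fails as soon as $w=2$, where $n+1$ decisions suffice. The attributes in this example have exponentially many values. Larger $w$ allows fewer values, and polylogarithmic $w$ gives a similar gap for binary attributes.

Section 6 contains a summary and open questions.

The main contribution is Theorem 1. For fixed depth, bounded ambiguity and independent attributes, it lowers the cost of passing from inhibitory rules to ordered decision rules from linear to polylogarithmic in $k$. The bound is exponential in $w$, and it controls the length of the rules, not their number.

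## 2 Basic Concepts

Let $a_1,\ldots,a_n$ be attributes with finite nonempty value sets $V_1,\ldots,V_n$, and let $X=V_1\times\cdots\times V_n$. Elements of $X$ are called *tuples*. Let $D$ be a set of $k\ge2$ *decisions*.

A *term* $F$ is a set of conditions $a_i=b$, $b\in V_i$, on pairwise distinct attributes. Its *length* is $|F|$. A tuple *satisfies* $F$ if it meets all these conditions. Terms are *consistent* if their union is a term.

An *inhibitory rule* has the form $F\to\neq t$, and a *decision rule* has the form $F\to t$, where $t\in D$. The length of a rule is $|F|$. We call $F\to\neq t$ a rule *against* $t$. The *depth* of a system of rules is the maximum length of its rules.

Let $S$ be a system of inhibitory rules. A decision $t$ is *admissible* for a tuple $x$ if $x$ satisfies the left-hand side of no rule of $S$ against $t$. We write $A_S(x)$ for the set of admissible decisions. The *ambiguity* of $S$ is $\max_{x\in X}|A_S(x)|$.

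An *exhaustive decision table* $T$ has every $x\in X$ as a row, labeled with a decision $d(x)$. The rule $F\to t$ is *true* for $T$ if $d(x)=t$ whenever $x$ satisfies $F$. The rule $F\to\neq t$ is true if $d(x)\ne t$ whenever $x$ satisfies $F$. A system $S$ is *full* for $T$ if $A_S(x)=\{d(x)\}$ for all $x$. This agrees with the definition in [16]. The minimum depth of a full system for $T$ is denoted by $L^f(T)$.

A *decision list* [17] is a sequence $F_1\to o_1,\ldots,F_m\to o_m$ with $F_m=\emptyset$. On a tuple $x$, it returns the output $o_j$ of the first rule whose left-hand side $x$ satisfies. The outputs may be decisions or sets of decisions, and we identify $t$ with $\{t\}$. The rules of a list need not be true individually. The depth of a list is $\max_j|F_j|$.

For a distribution $\nu$ on $X$, let $\mu=\mu_1\times\cdots\times\mu_n$ be the product of its marginals. The *total correlation* of $\nu$ is the relative entropy
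$$\tau=\mathrm{KL}(\nu\|\mu)=\sum_x\nu(x)\ln\frac{\nu(x)}{\mu(x)}.$$
It is zero exactly when the attributes are independent. We write $\mu(F)$ for the probability that a tuple drawn from $\mu$ satisfies $F$.

## 3 An Algorithm for Excluding One of Several Decisions

Throughout this section, $w\ge1$, and $\mu$ is a product distribution in which every value has positive probability.

### 3.1 Two Probabilistic Tools

The first tool is the Lovász local lemma in the following form.

**Proposition 1.** [6] *Let $\mathcal N$ be a family of nonempty terms of length at most $w$. Suppose that, for each attribute, the sum of $\mu(\sigma)$ over the terms $\sigma\in\mathcal N$ involving it is at most $1/(4w)$. Then a random tuple satisfies no term of $\mathcal N$ with probability at least*
$$\prod_{\sigma\in\mathcal N}(1-2\mu(\sigma))\ \ge\ \exp\Bigl(-4\sum_{\sigma\in\mathcal N}\mu(\sigma)\Bigr).$$

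This is Lemma 5.1.1 of [2] with the weights $2\mu(\sigma)$. Its hypothesis holds because the terms sharing an attribute with a given term have total probability at most $1/4$.

The second tool bounds the probability of avoiding terms that are chosen while the tuple is being read. A *weighting strategy* reads all $n$ attributes of a tuple, one at a time. Before the $r$th reading, using only the values already read, it chooses the next attribute $a_{i_r}$. At the same moment it assigns weights $z_r(F)\ge0$ to nonempty terms $F$ of length at most $w$ that involve only unread attributes. We require that, in every run,
$$\sum_r\sum_{F\supseteq\sigma}z_r(F)\le\mu(\sigma)\qquad\text{for every nonempty term }\sigma. \tag{1}$$
Let $Y(x)$ be the total weight assigned in the run on $x$.

**Proposition 2.** *Fix a weighting strategy and a number $Y_0>0$. Let $G$ be the set of tuples $x$ such that $Y(x)\ge Y_0$ and $x$ satisfies no term that receives positive weight in the run on $x$. Then*
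$$\mu(G)\le\exp\Bigl(-\frac{Y_0}{w2^{w+1}}\Bigr).$$

For fixed weights, this is an inequality of Janson type [10], and (1) is a spread condition as in [21]. To handle adaptive weights, we use Marton's sequential coupling [14].

*Proof.* Assume that $G\ne\emptyset$, and put $\pi=\mu(\cdot\mid G)$ and $H=\ln(1/\mu(G))$. We couple $x\sim\pi$ with $y\sim\mu$ and run the strategy on $x$.

Draw $y$ from $\mu$. Suppose that the first $j-1$ values of $x$ have been generated, and let $i=i_j$. Let $p_j$ be the conditional distribution of the $i$th value under $\pi$, given these values. Put
$$\delta_j=\max\{0,\ 1-p_j(y_i)/\mu_i(y_i)\}.$$
With probability $1-\delta_j$, set $x_i=y_i$. Otherwise, draw $x_i$ from the distribution proportional to $\max\{0,p_j-\mu_i\}$, in which case $x_i\ne y_i$.

Let $\mathcal H_j$ be the record of the pairs $(x_i,y_i)$ from the first $j$ steps. Each step looks at $y$ only in the attribute being read. Hence, given $\mathcal H_{j-1}$, the unread values of $y$ are independent and have their original distributions. It follows that $x_{i_j}$ has distribution $p_j$ given $\mathcal H_{j-1}$, and so $x\sim\pi$.

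For $u\ge0$ we have $\max\{0,1-u\}^2\le2(u\ln u-u+1)$. Together with the chain rule for relative entropy, this gives
$$\mathbb E\sum_j\delta_j^2\le2\,\mathbb E\sum_j\mathrm{KL}(p_j\|\mu_{i_j})=2H. \tag{2}$$

Let $\xi_r(F)=z_r(F)/\mu(F)$ if $y$ satisfies $F$, and let $\xi_r(F)=0$ otherwise. Put $Z=\sum_{r,F}\xi_r(F)$. The weight $z_r(F)$ is determined by $\mathcal H_{r-1}$, and $F$ involves only attributes unread at that time. Therefore $\mathbb EZ=\mathbb EY(x)\ge Y_0$.

Let $m_j$ be the sum of $\xi_r(F)$ over all $r$ and all $F$ involving $a_{i_j}$. Only $r\le j$ contribute, so $m_j$ is determined by $\mathcal H_{j-1}$ and $y$. Given these, the event $x_{i_j}\ne y_{i_j}$ has probability $\delta_j$. Since $x\in G$, every term with $\xi_r(F)>0$ involves an attribute in which $x$ and $y$ differ. By the Cauchy–Schwarz inequality and (2),
$$\mathbb EZ\le\mathbb E\sum_jm_j\delta_j\le\Bigl(2H\cdot\mathbb E\sum_jm_j^2\Bigr)^{1/2}. \tag{3}$$

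It remains to estimate the second moment. Terms satisfied by $y$ are consistent, so
$$\sum_jm_j^2\le2\sum_{r\le r'}\sum_{F,F'}|F\cap F'|\,\xi_r(F)\,\xi_{r'}(F').$$
Fix $r\le r'$, $F$ and $F'$. Condition on $\mathcal H_{r'-1}$ and on the event that $y$ satisfies $F$. If $z_{r'}(F')>0$, then all attributes of $F'$ are unread. Thus $y$ satisfies $F'$ with conditional probability $0$ or $\mu(F')/\mu(F\cap F')$, and
$$\mathbb E[\xi_r(F)\,\xi_{r'}(F')]\le\mathbb E\Bigl[\xi_r(F)\,\frac{z_{r'}(F')}{\mu(F\cap F')}\Bigr].$$
Group the pairs $(r',F')$ according to $\sigma=F\cap F'$. By (1), in every run,
$$\sum_{r',F'}|F\cap F'|\,\frac{z_{r'}(F')}{\mu(F\cap F')}\le\sum_{\emptyset\ne\sigma\subseteq F}|\sigma|\le w2^{w-1}.$$
Hence $\mathbb E\sum_jm_j^2\le w2^w\,\mathbb EZ$. Substituting this into (3), we obtain $Y_0\le\mathbb EZ\le w2^{w+1}H$. □

### 3.2 Exclusion Algorithm

Let $S$ be a system of inhibitory rules of depth at most $w$. Let $J\subseteq D$ consist of $s\ge1$ decisions, let $h>0$, and put $Y_0=w2^{w+1}h$. The *exclusion algorithm* reads some attributes of a tuple and then *rejects* one decision from $J$.

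The algorithm keeps the term $\rho$ formed by the values read so far. A *residual* of $t\in J$ is a term $F\setminus\rho$, where $F\to\neq t$ belongs to $S$ and $F$ is consistent with $\rho$.

For each $t\in J$, it also keeps weights $z^t(F)$ on nonempty terms. These weights never decrease. In particular, they are retained after the attributes of $F$ have been read. A nonempty term $\sigma$ is *$t$-saturated* if $\sum_{F\supseteq\sigma}z^t(F)=\mu(\sigma)$.

Initially $\rho=\emptyset$ and all weights are zero. All choices below are made in a fixed order.

- *Step 1:* If some $t\in J$ has an empty residual, reject $t$ and stop.
- *Step 2:* While some $t\in J$ has a residual $F$ containing no $t$-saturated term, increase $z^t(F)$ until one of two things happens:
  - a nonempty subterm of $F$ becomes $t$-saturated;
  - the total weight of $t$ reaches $Y_0$, in which case reject $t$ and stop.
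- *Step 3:* Call a pair $(t,\sigma)$ *open* if $\sigma$ is $t$-saturated and involves only unread attributes. The *load* of an attribute is the sum of $\mu(\sigma)$ over the open pairs in which $\sigma$ involves it.
  - If some attribute has load greater than $1/(4w)$, read it and return to Step 1.
  - Otherwise, reject the first decision of $J$ and stop.

*Remark 1.* Each iteration of Step 2 saturates a new term or stops the algorithm. The algorithm therefore defines a decision tree, which we denote by $\Gamma_J$. We write $\Gamma_J(x)$ for the decision rejected on $x$. Applying the local lemma to shortened constraints, as Step 3 does, is a known device; see [6, 18].

**Proposition 3.** *The tree $\Gamma_J$ has depth at most $8w^24^wsh$, and*
$$\mu\{x:\Gamma_J(x)\in A_S(x)\}\ \le\ se^{-h}+e^{8w4^wsh}\,\mu\{x:J\subseteq A_S(x)\}.$$

*Proof.* Each decision has total weight at most $Y_0$, and each weighted term has at most $2^w$ subterms. At any moment, therefore,
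$$\sum_{t\in J}\ \sum_{\sigma\ t\text{-saturated}}\mu(\sigma)\ \le\ 2^wsY_0=2w4^wsh. \tag{4}$$
Saturated terms remain saturated. Each reading permanently closes open pairs of total probability greater than $1/(4w)$. By (4), there are at most $8w^24^wsh$ readings.

We now consider the three ways of stopping. A decision rejected in Step 1 is not admissible.

Next, fix $t\in J$. Extend each run by reading the remaining attributes, and regard the increments of $z^t$ as a weighting strategy. Condition (1) holds because no weight is increased beyond saturation. If $t\in A_S(x)$, then $x$ satisfies no residual of $t$ at any moment of its run. By Proposition 2, the probability that $t$ is admissible and is rejected in Step 2 is at most $e^{-h}$.

Finally, suppose that the algorithm stops in Step 3 with the term $\rho$. Given $\rho$, the unread attributes are independent. By Proposition 1 and (4), with conditional probability at least $e^{-8w4^wsh}$ the tuple satisfies no term of an open pair. After Step 2, every residual of every $t\in J$ contains such a term, so in that event $J\subseteq A_S(x)$. Summing over these leaves, we find that the probability of stopping in Step 3 is at most $e^{8w4^wsh}\mu\{x:J\subseteq A_S(x)\}$. □

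## 4 An Algorithm for Constructing Decision Lists

The trees $\Gamma_J$ compare only a few decisions at a time. We combine them by random sampling, following the idea of Cai's simulation of symmetric alternation [4].

A *search* is given by a finite sequence of terms. On a tuple $x$, it returns the first term in the sequence that $x$ satisfies, together with its position, or the answer "none". A *search procedure* makes a bounded number of searches, each depending on the earlier answers, and then gives an output. Its *cost* is the maximum total length of the terms returned along a sequence of answers. The following observation is standard; compare [9].

**Proposition 4.** *A search procedure of cost $W$ is equivalent to a decision list of depth at most $W$.*

*Proof.* For each complete sequence of answers, form a rule from the union of the returned terms and the corresponding output. Discard inconsistent unions. Order the rules lexicographically by the positions of the answers, with "none" last.

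A tuple $x$ satisfies the rule of its own sequence of answers. Any earlier sequence first departs from this one by returning an earlier term in the same search, and $x$ does not satisfy that term. □

Let $S$ have depth at most $w$ and ambiguity at most $\ell$. Let $\nu$ be a distribution with total correlation $\tau$, and let $\mu$ be the product of its marginals. We delete the values of probability zero and the rules that use them. For $0<\varepsilon<1$, put
$$s=\ell+1,\qquad \lambda=1+\frac{4\tau}{\varepsilon},\qquad h=s\ln k+\ln\frac8\varepsilon+\lambda,$$
$$\Delta=8w^24^wsh,\qquad R=\Bigl\lceil s\ln\frac{2k}{\varepsilon}\Bigr\rceil.$$
Using $\mu$ and $h$, construct $\Gamma_J$ for every $s$-element set $J\subseteq D$. Given linear orders $\prec_1,\ldots,\prec_R$ on $D$, the *selection algorithm* works on a tuple $x$ as follows.

**Phase 1.**

- *Step 1:* Set $C_0:=D$.
- *Step 2:* For $r=1,\ldots,R$:
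  - If $|C_{r-1}|<\ell$, select all decisions in $C_{r-1}$, set $C_r,\ldots,C_R:=\emptyset$, and go to Phase 2.
  - Otherwise, select the set $B_r$ of the first $\ell$ elements of $C_{r-1}$ in the order $\prec_r$, and set
  $$C_r:=\{t\in C_{r-1}\setminus B_r:\ \Gamma_{B_r\cup\{t\}}(x)\ne t\}.$$

**Phase 2.** Return the set of selected decisions that are admissible for $x$.

We now show that, for suitable orders, this algorithm gives a short and accurate list.

**Theorem 1.** *Let $S$ be a system of inhibitory rules with $k\ge2$ decisions, depth at most $w$ and ambiguity at most $\ell$, where $w,\ell\ge1$. Let $\nu$ be a distribution on $X$ with total correlation $\tau$, and let $0<\varepsilon<1$. Then there is a decision list of depth*
$$O\bigl(w^24^w\ell^4\ln^2(k/\varepsilon)\,(\ell\ln(k/\varepsilon)+\tau/\varepsilon)\bigr)$$
*that returns $A_S(x)$ with probability at least $1-\varepsilon$ for $x\sim\nu$. The implied constant is absolute.*

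*Proof.* We first express the selection algorithm as a search procedure. The sets $C_r$ are never computed in full.

A decision $t$ that has not yet been selected belongs to $C_{r-1}$ exactly when $x$ satisfies a consistent union $F_1\cup\cdots\cup F_{r-1}$ of the following kind. Each $F_j$ is the term of a path in $\Gamma_{B_j\cup\{t\}}$ from the root to a leaf not labeled $t$. For $r=1$ the union is empty.

To make the next selection in round $r$, list these unions for all unselected $t$, arranged by $t$ in the order $\prec_r$. One search then finds the required decision or shows that none is left. It returns a term of length at most $(R-1)\Delta$.

In Phase 2, one search through the rules against $t$ decides whether a selected decision $t$ is admissible. At most $\ell R$ decisions are selected, so the cost is at most
$$\ell R\bigl((R-1)\Delta+w\bigr)\le\ell R^2\Delta.$$
By Proposition 4, every choice of orders gives a list of the stated depth.

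We next bound the error. Let $E$ be the set of tuples on which some $\Gamma_J$ rejects an admissible decision. If $x\notin E$, an admissible decision can leave the sets $C_r$ only by being selected. The output is therefore $A_S(x)$ whenever $x\notin E$ and $C_R=\emptyset$.

No $s$ decisions are admissible together, so the second summand in Proposition 3 is zero. Leaving room for Remark 2 below, we have
$$\mu(E)\le\binom ks(s+1)e^{-h}\le2k^se^{-h}=\frac\varepsilon4\,e^{-\lambda}. \tag{5}$$
Apply the entropy inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^{g}$ to $g=\lambda\mathbf 1_E$. It gives
$$\nu(E)\le\frac{\tau+e^\lambda\mu(E)}{\lambda}\le\frac\varepsilon2.$$

Now fix any $x$, and choose the orders independently and uniformly at random. Condition on the first $r-1$ orders. If $|C_{r-1}|\le\ell$, then $C_r=\emptyset$. Otherwise, let $t$ be uniform in $C_{r-1}\setminus B_r$. Given the set $J=B_r\cup\{t\}$, the decision $t$ is uniform in $J$, while $\Gamma_J(x)$ is a fixed element of $J$. Hence $t$ is rejected with probability $1/s$.

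In both cases, the conditional expectation of $|C_r|$ is at most $(1-1/s)|C_{r-1}|$. Consequently,
$$\Pr[C_R\ne\emptyset]\le k(1-1/s)^R\le\varepsilon/2.$$
By averaging, there are fixed orders for which the tuples with $C_R\ne\emptyset$ have $\nu$-probability at most $\varepsilon/2$. For these orders the error is at most $\varepsilon$. □

**Corollary 1.** *Let $T$ be an exhaustive table with $k\ge2$ decisions and $L^f(T)\le w$. For every product distribution on its rows and every $0<\varepsilon<1$, some decision list of depth $O(w^24^w\ln^3(k/\varepsilon))$ returns the correct decision with probability at least $1-\varepsilon$.*

Theorem 1 also covers any classifier whose answer is a function of $A_S(x)$, since we can apply that function to the outputs of the list. Whatever the true labels are, the classification error grows by at most $\varepsilon$.

*Remark 2.* The bound on ambiguity may fail on a small set of tuples. If
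$$\mu\{x:|A_S(x)|>\ell\}\le e^{-9w4^wsh},$$
then the second summand in Proposition 3 is at most $e^{-h}$, and (5) still holds. Ambiguity is used nowhere else. For independent attributes, it is thus enough that more than $\ell$ decisions be admissible with probability at most $(\varepsilon/k)^{c}$, where $c$ depends only on $w$ and $\ell$.

The next theorem shows that none of the parameters $k$, $\ell$ and $\tau$ can be removed from Theorem 1.

**Theorem 2.** *Each of the following lower bounds holds for some system $S$ and distribution $\nu$ with the stated properties, and for every list that returns $A_S(x)$ with probability at least $1/2$.*

*(a) For $w\ge1$ and $k\ge2$ a power of two: $S$ has $k$ decisions, depth $w$ and ambiguity $1$; $\nu$ is uniform; the depth of the list is at least $w(\log_2k-2)/4$.*

*(b) For $\ell\ge2$: $S$ has $\ell$ decisions, depth $1$ and ambiguity $\ell$; $\nu$ is uniform; the depth of the list is at least $(\ell-2)/4$.*

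*(c) For $n\ge2$: $S$ has at most $n^2$ decisions, depth $2$ and ambiguity $1$; $\nu$ has total correlation at most $n$; the depth of the list is at least $(n-2)/4$.*

*Proof.* In each case $\nu$ will be uniform on a set $\Omega\subseteq X$. For each $i=1,\ldots,n$, there will be an involution $x\mapsto x^{(i)}$ of $\Omega$ that changes only the $i$th value. Suppose that, for every $x\in\Omega$, the function $A_S$ takes any given value on at most $m$ of the tuples $x^{(1)},\ldots,x^{(n)}$.

Consider a list of depth $W$, and choose $x\in\Omega$ and $i$ uniformly. The rule used on $x^{(i)}$ can come later than the rule used on $x$ only if the rule used on $x$ involves $a_i$. This has probability at most $W/n$. By symmetry, the two rules differ with probability at most $2W/n$.

If the rules coincide, the list gives on $x^{(i)}$ its output on $x$, and this output is correct for at most $m$ indices $i$. Since $x^{(i)}$ is uniform on $\Omega$, the list is correct with probability at most $(2W+m)/n$. Hence
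$$W\ge(n-2m)/4.$$

(a) Divide $n=w\log_2k$ binary attributes into blocks of size $w$, and let the decision be the vector of block parities. Every wrong decision is excluded by the values in one block. Let $x^{(i)}$ be obtained by flipping the $i$th bit. Then $m=w$.

(b) Take $n=\ell$ binary attributes and the rules $(a_t=1)\to\neq t$. With the same flips, $m=1$.

(c) We use the empty-pigeonhole problem; compare [12]. Let $V_i=\{1,\ldots,n+1\}$. If the values of $x$ are distinct, its decision is the missing value. Otherwise, its decision is the lexicographically first pair $i<j$ with $x_i=x_j$. There are $n+1+\binom n2\le n^2$ decisions.

A wrong missing value is excluded by an occurrence of that value or by two equal values. A wrong pair is excluded by its own two values or by an earlier equal pair. This gives a full system of depth $2$.

Let $\Omega$ consist of the tuples with distinct values, and let $x^{(i)}$ have the missing value in position $i$. Then $m=1$, and $\tau=\ln\bigl((n+1)^n/(n+1)!\bigr)\le n$. □

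In case (c), Theorem 1 with $\varepsilon=1/2$ gives depth $O(n\ln^2n)$. Its dependence on $\tau$ is therefore optimal up to a factor of order $\ln^2k$.

*Remark 3.* Decision trees cannot replace lists in Corollary 1. Take $n\ge3$ independent attributes, uniform on $\{0,\ldots,n-1\}$. Let the decision be the position of the first zero, or $0$ if there is none. Then $L^f(T)=1$. A tree of depth at most $n/10$ finds a zero with probability at most $1/10$. If it finds none, every decision has conditional probability at most $e^{-0.9}$. Such a tree errs with probability greater than $1/2$.

## 5 Tables in Which All True Decision Rules Are Long

For true decision rules, no analogue of Corollary 1 holds, even if we ask for just one short rule.

**Theorem 3.** *Let $w\ge2$, $b\ge2$ and $2\le n\le b^{w-1}$ be integers. There is an exhaustive table $T$ with $n$ attributes, at most $n^{b(w-1)}$ values per attribute, and $n+1$ decisions, such that $L^f(T)\le w$ and every true decision rule has length $n$.*

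The decision will be produced by a scan that reacts only when an attribute contains a summary of the scan so far. The summaries keep the endpoints of completed blocks, as do the compressed histories in Li's algorithm for range avoidance [13].

*Proof.* For a positive integer $u$, let $v(u)$ be the exponent of the largest power of $b$ dividing $u$. For $0\le j\le n$, put
$$I(j)=\{u\in\{1,\ldots,j\}:\ v(u')\le v(u)\text{ for all }u<u'\le j\}.$$
We have $j\in I(j)$ for $j\ge1$, and $I(j+1)\subseteq I(j)\cup\{j+1\}$ for $j<n$. For $u<n$, the number $v(u)$ lies in $\{0,\ldots,w-2\}$. Each value of $v$ occurs at most $b-1$ times in $I(j)$. Hence $|I(j)|\le(b-1)(w-1)$ for $j<n$.

A *code of level $j$* is the number $j$ together with a map $I(j)\to\{1,\ldots,n\}$. Let $c_0$ be the unique code of level $0$. For a code $c$ of level $j<n$, let $c\oplus p$ be the code of level $j+1$ that sends $j+1$ to $p$ and agrees with $c$ on the rest of $I(j+1)$. The values of each attribute are the codes of levels $0,\ldots,n-1$. There are at least $2$ and at most $n^{b(w-1)}$ of them.

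To define $d(x)$, start in the state $c_0$ and scan the positions $i=1,\ldots,n$. If $x_i$ equals the current state $c$, call $i$ *active* and pass to the state $c\oplus i$. Let $d(x)$ be the last active position, or $0$ if there is none. All $n+1$ decisions occur.

Suppose that the active positions are $p_1<\cdots<p_m$ and the successive states are $c_0,\ldots,c_m$. Then
$$x_{p_j}=c_{j-1}\quad(1\le j\le m),\qquad c_j(u)=p_u\quad(u\in I(j)). \tag{6}$$

We first describe how to decode this history from a proposed decision $p\ge1$. Read $x_p$, let $m-1$ be its level, and set
$$\hat p_m=p,\qquad \hat c_m=x_p\oplus p,\qquad \hat p_0=0,\qquad \hat c_0=c_0.$$
For $1\le u<m$, let $u^*$ be the least $u'$ with $u<u'<m$ and $v(u')>v(u)$. If there is no such $u'$, let $u^*=m$.

Every element of $I(u)$ has $v$-value at least $v(u)$, and every number strictly between $u$ and $u^*$ has $v$-value at most $v(u)$. Therefore $I(u)\subseteq I(u^*-1)$.

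To decode $u$, first decode $u^*$, and then read $x$ at the position $\hat p_{u^*}$. If this value does not have level $u^*-1$, the decoding fails. Otherwise, let $\hat c_u$ be the code of level $u$ obtained by restricting it to $I(u)$, and let $\hat p_u=\hat c_u(u)$.

Put $Q(m)=\{m\}$ and $Q(u)=\{u^*\}\cup Q(u^*)$. Decoding $u$ reads only the positions $\hat p_j$ with $j\in Q(u)$. The elements of $Q(u)$ other than $m$ have distinct $v$-values in $\{1,\ldots,w-2\}$, so $|Q(u)|\le w-1$.

Moreover, for $1\le u<m$, one of the sets $Q(u)$ and $Q(u+1)$ contains the other. This is clear if $u^*=u+1$. Otherwise, every $j$ with $u<j<u^*$ has $j^*\le u^*$, so the sequence $(u+1)^*,(u+1)^{**},\ldots$ passes through $u^*$. Thus, for every $0\le u<m$, decoding both $u$ and $u+1$ reads at most $w-1$ attributes.

Consider the following tests. Each of them fails if a decoding that it needs fails.

1. For each $0\le u<m$: $\ \hat p_u<\hat p_{u+1}$, $\ \hat c_{u+1}=\hat c_u\oplus\hat p_{u+1}$, and $x_{\hat p_{u+1}}=\hat c_u$.
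2. For each $0\le u<m$ and each $i$ with $\hat p_u<i<\hat p_{u+1}$: $\ x_i\ne\hat c_u$.
3. For each $i>p$: $\ x_i\ne\hat c_m$.

Each individual test reads at most $w$ attributes. If $d(x)=p$, then (6) and downward induction show that the decoding recovers the actual active positions and states, and all tests pass. Conversely, if all tests pass, induction along the scan shows that its active positions are $\hat p_1,\ldots,\hat p_m$, so $d(x)=p$.

Hence, if $d(x)\ne p$, the values read by a failed test form a true inhibitory rule against $p$ of length at most $w$. The decision $0$ is excluded by the rules $(a_i=c_0)\to\neq0$. This proves that $L^f(T)\le w$.

Finally, fix $x$ and $i$. Change $x_i$ so that the activity of position $i$ is reversed, and call the result $x'$. We claim that $d(x')\ne d(x)$. This is clear if $d(x)=0$.

Suppose that $d(x)=d(x')=p\ge1$, and decode both tuples from $p$. Each decoding reads only positions that are active in its tuple. The two decodings proceed identically until they read position $i$. They cannot read it, because $i$ is active in only one of the tuples. They therefore return the same set of active positions, a contradiction.

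The decision of every row can thus be changed through any single attribute. A true decision rule must therefore involve all $n$ attributes. □

For $w=2$ and $b=n$, we obtain a table with $k=n+1$ decisions in which every true decision rule has length $k-1$. This is within a factor of two of the direct bound $(k-1)w$.

The case $w=1$ is different. There each class is a box $U_1\times\cdots\times U_n$, and all true decision rules have length $n$ only if $U_i\ne V_i$ for every class and every $i$. By [1], a partition of $X$ into such boxes has at least $2^n$ parts.

**Corollary 2.** *For every $n\ge2$, there is an exhaustive table with $O(n\log^2n)$ binary attributes and $n+1$ decisions such that $L^f(T)=O(\log^3n)$ and every true decision rule has length at least $n$.*

*Proof.* Apply Theorem 3 with $b=2$ and $w=\lceil\log_2n\rceil+1$. Replace each attribute by a block of $O(\log^2n)$ bits, using any map from bit strings onto its values. An inhibitory rule needs at most $w$ blocks, while a true decision rule must involve all $n$ blocks. □

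A superpolynomial gap of this kind, with quasi-polynomially many decisions, appears to be implicit in [13]. Theorem 3 obtains the gap with bounded $w$ and only $n+1$ decisions.

## 6 Conclusions

We compared the lengths of inhibitory rules and decision rules when there are many decisions. As an exact description of an exhaustive table with many-valued attributes, inhibitory rules can have the largest possible advantage: length two against length $n$.

As classifiers, they have a much smaller advantage under the assumptions of Theorem 1. For fixed depth, bounded ambiguity and independent attributes, an ordered list of rules of polylogarithmic length reproduces the admissible decisions with inverse-polynomial error. At fixed depth, ambiguity and error, a larger advantage requires dependence between the attributes, and their total correlation bounds it up to logarithmic factors.

Several questions remain open. We do not know whether the factor $4^w$ can be replaced by a polynomial in $w$, or where the true dependence on $k$ lies between $\log k$ and $\log^3k$. Remark 2 tolerates ambiguity only on a set of inverse-polynomial probability, and classifiers that count the votes of inhibitory rules are not covered. It is also open whether, for fixed $w$, the separation in Theorem 3 is possible with polynomially many values per attribute.
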